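# Undesired periodic motions of PDAV controllers: a sharp 30° threshold for convex angular velocity envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric Pointing Direction and Angular Velocity (PDAV) controller of Ramp and Papadopoulos has an undesired steady spin at the antipode of the commanded direction. This paper determines when such a motion can be eliminated under a constraint on the angular velocity. The body is fully actuated, the command is constant with positive spin, and the feedback is time-invariant and locally Lipschitz. For every initial attitude, the feedback must keep the body angular velocity in an *envelope*: a compact, convex, axisymmetric neighborhood of the command on which the spin is positive. First, if the envelope lies within 30° of the pointing axis, every locally stabilizing feedback is shown to have an undesired periodic motion that closes within two revolutions. Then, for every other envelope, a smooth memoryless feedback is constructed that stabilizes the desired motion almost globally and has no equilibrium and no other periodic orbit. For a spherical envelope, the threshold is an angular velocity error of exactly half the commanded spin.

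## I. Introduction

A vectored propeller must hold its axis along a commanded direction while it spins about that axis at a commanded rate. Ramp and Papadopoulos call this the PDAV problem and treat it by geometric methods, [1], [2]. Their controller is almost globally stabilizing. Its closed loop also contains a steady spin at the antipodal direction. In [1] they study numerically how this second motion distorts the flow, following the analysis of pendulum saddles in [3].

Some initial states must fail to converge, much as in [4], because the basin of a periodic orbit has the homotopy type of a circle and the state space does not. This leaves open whether a second steady or periodic motion is necessary. A spinning "equilibrium" is a periodic orbit of the full dynamics, and periodic orbits are not subject to the Poincaré–Hopf count.

The closest earlier work concerns Seifert's problem. Seifert [5] proved that a vector field sufficiently close to the Hopf field has a closed orbit. Fuller [6] recast this result through an index, and extensions appear in [7], [8]. These results do not identify the largest admissible angle. In the other direction, closed orbits can be destroyed by the plugs of Wilson [9], Schweitzer [10] and Kuperberg [11], and any smooth flow on SO(3) can be reproduced by a fully actuated body, [12]. A small plug, however, traps the attitude in a small region, which cannot happen while the body keeps spinning forward.

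The present work finds the exact boundary between the two behaviors for the rigid body, over all convex axisymmetric envelopes with positive spin. The least possible number of undesired periodic motions is one if the envelope lies within 30° of the pointing axis, and zero otherwise. To the best of our knowledge, neither the sharp angle nor the constrained construction was known.

The lower bound is a degree argument in the tradition of [5], [6]. The construction borrows the damping of Jurdjevic and Quinn [13] and the idea of a plug with two cancelling halves, [9], [10]. The new step is to place the halves at the two turning points of a closed coning motion. They then cancel without any reversal of the spin, in a manner reminiscent of a spin echo, [14].

## II. Kinetics

The model is that of [1]. The attitude is $R\in\mathrm{SO}(3)$, the body angular velocity is $\omega$, and the pointing direction is $q=Re_3$. With $S(v)w=v\times w$,

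$$J\dot\omega+\omega\times J\omega=\tau+\tau_e(R,\omega),\qquad \dot R=RS(\omega).$$

Here $J$ is the inertia, $\tau$ is the control moment, and the known smooth term $\tau_e$ collects gravity and drag. The choice $\tau=Ju+\omega\times J\omega-\tau_e$ gives

$$\dot R=RS(\omega),\qquad \dot\omega=u(R,\omega)\tag{1}$$

on $M=\mathrm{SO}(3)\times\mathbb R^3$. A vector field of the form (1) is called *second-order*. We write $\omega_\perp=(\omega_1,\omega_2)$, so that $|\dot q|=|\omega_\perp|$.

The command consists of a fixed direction $q_d$ and a fixed spin $\omega_d>0$. Time is scaled so that $\omega_d=1$. The desired motion is then the circle

$$C=\{(R,\omega):Re_3=q_d,\ \omega=e_3\},$$

traversed with period $2\pi$.

## III. Control System

An *envelope* is a compact convex set $K\subset\{\omega_3>0\}$ that is invariant under rotations about $e_3$ and contains $e_3$ in its interior. Its *angle* is

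$$\beta=\max_{\omega\in K}\angle(\omega,e_3).$$

A locally Lipschitz feedback $u$ is *admissible* if $\mathrm{SO}(3)\times K$ is forward invariant and $C$ is a locally asymptotically stable orbit. It is *almost globally stabilizing* if $C$ is locally exponentially stable and attracts all of $M$ except a closed set of measure zero. A *companion* is an equilibrium or periodic orbit of (1) other than $C$.

**Theorem 1.** *Let $K$ be an envelope with $\beta\le30^\circ$. Every admissible feedback has a periodic companion in $\mathrm{SO}(3)\times K$ whose period $T$ satisfies*

$$\int_0^T|\omega|\,dt\le\int_0^T\frac{|\omega|^2}{\omega_3}\,dt\le\frac{2\pi}{1-\sin\beta}\le4\pi.\tag{2}$$

**Theorem 2.** *Let $K$ be an envelope. Each of the following is achieved by some $C^\infty$, admissible, almost globally stabilizing feedback.*

*(i) For any $\beta$: there is exactly one companion, and it is a hyperbolic periodic orbit.*

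*(ii) For $\beta>30^\circ$: the same holds, with the period of the companion larger than any prescribed number.*

*(iii) For $\beta>30^\circ$: there is no companion anywhere in $M$. The only compact minimal sets are $C$ and two 2-tori carrying irrational linear flows.*

In physical units, the ball $|\omega-\omega_de_3|\le\rho\omega_d$, $0<\rho<1$, has $\sin\beta=\rho$. All companions can therefore be removed if and only if $\rho>1/2$. For the cylinder $|\omega_3-\omega_d|\le\rho_3$, $|\omega_\perp|\le\rho_\perp$, with $0<\rho_3<\omega_d$, the condition is $\rho_\perp>(\omega_d-\rho_3)/\sqrt3$. At the 1000 rad/s used in [1], and with a tight spin tolerance, this is a pointing rate of about 577 rad/s.

The controller of [1] reverses the spin at the antipode, so it respects no envelope. Theorem 2(iii) retains its almost global convergence for constant commands, removes its companion, and also enforces the constraint.

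## IV. Envelopes within 30°

Vectors in $\mathbb R^3$ are identified with imaginary quaternions. The lower bound rests on a gap in the times at which a lifted attitude can change sign.

**Lemma 1.** *Let $\dot g=\frac12gv(t)$ and $g(0)=1$, with $|v(t)-e_3|\le\rho<1$. If $g(t)=-1$ for some $t\in[0,4\pi]$, then $0<t\le2\pi/(1-\rho)$.*

*Proof.* The curve $g(t)e^{-te_3/2}$ on $\mathrm S^3$ starts at $1$ and has speed $|v-e_3|/2$. Hence $g(t)$ is within spherical distance $\rho t/2$ of $e^{te_3/2}$. The latter point is at distance $|t-2\pi|/2$ from $-1$. Thus $|t-2\pi|\le\rho t$. ∎

*Proof of Theorem 1.* Put $\rho=\sin\beta\le1/2$, and multiply the closed-loop field by $\omega_3/|\omega|^2$. The orbits in $\mathrm{SO}(3)\times K$ are unchanged, and the new time is the middle integral in (2). The attitude now obeys

$$\dot R=RS(v),\qquad v=\frac{\omega_3\,\omega}{|\omega|^2},\qquad |v-e_3|=\sin\angle(\omega,e_3)\le\rho.$$

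Suppose that no companion in $\mathrm{SO}(3)\times K$ has rescaled period at most $2\pi/(1-\rho)$.

Fix $R_0$ with $R_0e_3=q_d$. The set $\Pi=\{R_0\exp S(w):w\perp e_3\}$ is an embedded projective plane. It meets the circle $Re_3=q_d$ only at $R_0$, and does so transversally. Let $B$ be a closed ball containing $K$ in its interior, and let $N=\Pi\times B\times[0,4\pi]$.

For $(R,\omega)\in\Pi\times B$, take the solution that starts from $R$ and the point of $K$ nearest to $\omega$. Denote its velocities by $\omega(t)$ and $v(t)$. For $s\in[0,1]$, let $g_s$ solve the equation of Lemma 1 with input $(1-s)v(t)+se_3$. Define a homotopy between six-dimensional manifolds by

$$\Phi_s:N\to\mathrm S^3\times\mathbb R^3,\qquad \Phi_s(R,\omega,t)=\big(g_s(t),\ (1-s)\omega(t)+se_3-\omega\big).$$

If $\Phi_0(R,\omega,t)=(-1,0)$, then $\omega=\omega(t)\in K$ and $R(t)=R$. By Lemma 1 and our supposition, this periodic orbit is $C$. The only such point of $N$ is therefore $(R_0,e_3,2\pi)$.

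No $\Phi_s$ takes the value $(-1,0)$ on $\partial N$:

- On $\partial B$, the second component is nonzero by convexity of $K$.
- At $t=0$, the first component is $1$.
- At $t=4\pi$, the case $s=0$ was just treated. For $s>0$, Lemma 1 applies with $(1-s)\rho<1/2$.

Consequently the mod 2 degree of $\Phi_s$ at $(-1,0)$ is independent of $s$. It is zero, because $g_1$ takes values in a circle and so the image of $\Phi_1$ has empty interior.

We now show that the local degree of $\Phi_0$ at $(R_0,e_3,2\pi)$ is odd, which is a contradiction. Choose coordinates $z=(z',z_6)$ on $M$, centered at $(R_0,e_3)$, in which $\Pi\times\mathbb R^3=\{z_6=0\}$ and $\dot z_6>0$. Let $\varphi^t$ be the flow. In a chart at $(-1,0)$, the map $\Phi_0$ equals

$$\big(S^{-1}\log(R^TR(t)),\ \omega(t)-\omega\big).$$

By Hadamard's lemma, this is a continuous invertible matrix times

$$\varphi^t(z',0)-(z',0).\tag{3}$$

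Let $P$ be the Poincaré map of $\{z_6=0\}$ and $T(z')$ its return time. The last component of (3) has the sign of $t-T(z')$. Where it vanishes, the other components equal $P(z')-z'$. The straight homotopy from (3) to $\big(P(z')-z',\,t-T(z')\big)$ therefore creates no new zeros.

Up to sign, the local degree is thus the fixed point index of $P$. An asymptotically stable fixed point of a continuous local map of $\mathbb R^n$ has index $1$, [15]. ∎

*Remark.* The proof applies verbatim to controllers with an internal state in a compact convex set $Z\subset\mathbb R^l$. One replaces $K$ by $K\times Z$, and $C$ by its product with an interior point of $Z$.

## V. A PDAV Coning Case

The construction starts from a feedback under which an open set of motions is periodic. Put $d(\omega)=\omega_3^2-3|\omega_\perp|^2$, which vanishes on the 30° cone. For $0<\epsilon<1$, choose a smooth function $s_\epsilon$ with $s_\epsilon(t)=\sqrt t$ for $t\ge\epsilon$ and $0\le s_\epsilon(t)\le\sqrt\epsilon$ for $t\le\epsilon$. Let $X_0$ be the field (1) with

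$$u=-\nu\,e_3\times\omega,\qquad \nu=\tfrac43\omega_3+\tfrac23s_\epsilon(d(\omega)).\tag{4}$$

The quantities $\omega_3$, $|\omega_\perp|$ and $\nu$ are conserved. So is the inertial vector $a=R(\omega-\nu e_3)$, since $\dot a=R(-\nu\,\omega\times e_3+\dot\omega)=0$. Hence

$$R(t)=e^{tS(a)}R(0)\,e^{\nu tS(e_3)},\qquad \dot q=a\times q.\tag{5}$$

Write $m=|a|$, and define

$$U=\{\omega\in\operatorname{int}K:d(\omega)>\epsilon\},\qquad M_U=\mathrm{SO}(3)\times U.$$

The set $U$ is convex and contains $e_3$. On $U$, (4) gives $\frac34\nu^2-2\nu\omega_3+|\omega|^2=0$, which is equivalent to

$$\nu=2m.\tag{6}$$

**Lemma 2.** *Every orbit of $X_0$ in $M_U$ is periodic with least period $2\pi/m$. The space $Q$ of these orbits is a connected smooth 5-manifold.*

*Proof.* By (6), both exponentials in (5) equal the identity at $t=2\pi/m$, and $\omega=R^Ta+\nu e_3$ returns with $R$. If $\omega_\perp\ne0$, then $q$ is not parallel to $a$ and circles it at rate $m$, so no earlier return occurs. If $\omega_\perp=0$, the motion is a steady spin at rate $\omega_3=m$. Thus $X_0/m$ generates a free circle action on the connected manifold $M_U$. ∎

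**Lemma 3.** *Let $\gamma\ne C$ be an orbit of $X_0$ in $M_U$. There is a smooth first integral $V$ of $X_0$ on $M$ that equals $\frac12|\omega-e_3|^2$ outside a compact subset of $M_U$ and has critical set $C\cup\gamma$. Its transverse Hessian is nondegenerate, with index $0$ on $C$ and index $2$ on $\gamma$.*

*Proof.* On $M_U$ put $b=-a/m$. Then $b=q$ when $\omega=e_3$, and $(R,\omega)\mapsto(b,\omega)$ is a submersion onto $\mathrm S^2\times U$. Take an axisymmetric cutoff $\kappa(\omega)$, compactly supported in $U$ and equal to $1$ on an open neighborhood $U_0$ of $e_3$. The function

$$V_0=\tfrac12|\omega-e_3|^2+\epsilon_1\kappa(\omega)(1-b\cdot q_d)$$

is a first integral. For small $\epsilon_1>0$, we have $\nabla_\omega V_0\ne0$ whenever $\omega\notin U_0$. For $\omega\in U_0$, the submersion shows that the critical set consists of $C$ and $C_-=\{q=-q_d,\ \omega=e_3\}$. These circles are transversally nondegenerate, with indices $0$ and $2$.

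Since $Q\setminus\{C\}$ is connected, it has a compactly supported diffeomorphism taking $\gamma$ to $C_-$. Compose $V_0$, viewed as a function on $Q$, with this diffeomorphism, and leave it unchanged outside $M_U$. ∎

## VI. Damping and Linearization

The next lemma combines the argument of [13] with its linearization along the two critical orbits.

**Lemma 4.** *Let $X$ be a smooth second-order field with a smooth proper first integral $V$ that is bounded below. Suppose that the critical set of $V$ consists of two periodic orbits $C$ and $\gamma$, transversally nondegenerate with indices $0$ and $2$. Let $\mu\ge0$ be smooth and not identically zero on any orbit of $X$.*

*Add $-\mu\nabla_\omega V$ to the feedback. Then every solution converges to $C$ or to $\gamma$. The orbit $C$ is exponentially stable, and $\gamma$ is hyperbolic with a four-dimensional stable manifold.*

*Proof.* Write $\partial_i=\partial/\partial\omega_i$. Because $X$ is second-order, the six fields $\partial_i$ and $[X,\partial_i]$ span the tangent space everywhere. Because $XV=0$,

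$$X(\partial_iV)=[X,\partial_i]V.\tag{7}$$

Along the damped system,

$$\dot V=-\mu\sum_i(\partial_iV)^2.\tag{8}$$

Forward solutions are therefore bounded. By LaSalle's principle, each limit set consists of complete orbits on which $\mu\nabla_\omega V=0$, and these are orbits of $X$. On an interval where $\mu>0$, all $\partial_iV$ vanish, so (7) gives $dV=0$. Such an orbit is $C$ or $\gamma$. Limit sets are connected, which proves convergence.

Now let $H$ be the Hessian of $V$ along either critical orbit, and let $\eta(t)$ solve the variational equation of the damped system. The quadratic part of (8) is

$$\frac d{dt}H(\eta,\eta)=-2\mu\sum_iH(\eta,\partial_i)^2.$$

Suppose the right side vanishes over a full period. The linearized damping then vanishes, so $\eta$ solves the variational equation of $X$. Linearizing (7) gives $\frac d{dt}H(\eta,\partial_i)=H(\eta,[X,\partial_i])$. It follows that $\eta\in\ker H$ where $\mu>0$, and so $\eta$ is tangent to the orbit.

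Thus the transverse monodromy $\Lambda$ satisfies $H-\Lambda^TH\Lambda\succ0$. This excludes eigenvalues of modulus one. Iterating forward shows that $H$ is positive definite on the stable subspace. Iterating backward shows that it is negative definite on the unstable subspace. The number of unstable multipliers therefore equals the index of $H$. ∎

*Proof of Theorem 2(i).* Apply Lemma 4 with $X=X_0$, with $\mu=1$, and with $V$ from Lemma 3. Outside a compact subset of $\mathrm{SO}(3)\times\operatorname{int}K$, the feedback is

$$u=-\nu\,e_3\times\omega-(\omega-e_3).\tag{9}$$

This law rotates $\omega$ about the axis and contracts it radially toward the point $e_3$. Since $K$ is convex and axisymmetric, $\mathrm{SO}(3)\times K$ is forward invariant. ∎

## VII. Precession/Nutation Coordinates

From here on $\beta>30^\circ$. We select a coning motion whose precession and spin rates are nearly opposite at its two turning points, and then make them exactly opposite.

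Let $(\phi,\theta,\psi)$ be the 313 Euler angles, with inertial vertical $n$. Put

$$\alpha=(\phi,\psi)\in\mathbb T^2,\qquad h=\cos\theta=n\cdot q,\qquad p=\dot h,\qquad \xi=\dot\alpha.$$

With $y=(h,p,\xi)\in Y=(-1,1)\times\mathbb R^3$, the pair $(\alpha,y)$ parametrizes the part of $M$ where $q\ne\pm n$. A field is second-order there exactly when $\dot\alpha=\xi$ and $\dot h=p$. When $p=0$, we have $R\omega=\xi_1n+\xi_2q$.

The field $X_0$ is invariant under translations of $\alpha$, so it induces a field $F$ on $Y$. The quantities $\omega_3$, $|\omega_\perp|$, $a\cdot q$ and $a\cdot n$ depend only on $y$. By (5),

$$p=a\cdot(q\times n),\qquad \dot p=(a\cdot q)(a\cdot n)-m^2h.\tag{10}$$

### A. The Selected Motion

The open segment from $e_3$ to a point of $K$ outside the 30° cone lies in $\operatorname{int}K$ and crosses the cone. Hence, for some $m_0>0$, the circle

$$\omega_3=\tfrac32m_0,\qquad|\omega_\perp|=\tfrac{\sqrt3}2m_0\tag{11}$$

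lies in $\operatorname{int}K$.

Take a unit vector $b\perp n$, an angle $r<60^\circ$, and a state with $\angle(q,b)=r$ and $R\omega=m_0(2q-b)$. Then

$$\omega_3=m_0(2-\cos r),\qquad|\omega_\perp|=m_0\sin r,\qquad d=m_0^2(2\cos r-1)^2.$$

Choose $r$ close to $60^\circ$, and choose $\epsilon$ smaller than this value of $d$. The state then lies in $M_U$, with $\nu=2m_0$ and $a=-m_0b$. Its orbit projects to a closed orbit $L$ of $F$, on which $h$ oscillates harmonically with amplitude $x_0=\sin r$.

At the turning points, $q=b\cos r\pm n\sin r$. Substitution in $R\omega=m_0(2q-b)$ shows that these points are

$$y_\pm=(\pm x_0,0,\xi_\pm),\qquad \xi_\pm=m_0(\pm\tan r,\ 2-\sec r).$$

As $r\to60^\circ$, the rates $\xi_\pm$ tend to the opposite vectors $\pm m_0(\sqrt3,0)$. This coincidence is the reason the construction meets the bound of Theorem 1.

Choose $k\in\mathbb R^2$ close to $m_0(\sqrt3,0)$, with rationally independent entries. Consider the segments

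$$\ell_\pm=\{(\pm x_0,0)\}\times[\xi_\pm,\pm k]\subset Y.$$

As $r\to60^\circ$ and $k\to m_0(\sqrt3,0)$, they shrink to two points that satisfy (11). Also $\epsilon\to0$. Thus, uniformly on the segments, $\nu\to2m_0$, $a\cdot n\to0$ and $m\to m_0$. By (10), $\dot p\to\mp\frac{\sqrt3}2m_0^2$. We can therefore fix $r$, $\epsilon$ and $k$ so that

$$\omega\in\operatorname{int}K,\qquad\omega_\perp\ne0,\qquad\dot p\ne0\qquad\text{on }\ell_\pm.\tag{12}$$

### B. Coordinates near the Motion

Near $L$, the functions $m$ and $c=(a\cdot q)(a\cdot n)/m^2$ are first integrals. At fixed $R$, the map $\omega\mapsto a$ is a local diffeomorphism on $U$, because $\omega=R^Ta+2|a|e_3$.

Along $L$ we have $a\cdot n=0$. The gradients of $p$, $m$ and $c$ with respect to $a$ are then

$$q\times n,\qquad a/m,\qquad (a\cdot q)\,n/m^2.$$

Their determinant is $(a\cdot q)^2/m^3\ne0$. Hence $\det\partial(m,c)/\partial\xi$ does not vanish on $L$, and has constant sign there. Define $j=(m-m_0,c)$ or $j=(m-m_0,-c)$, whichever gives

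$$\det\partial j/\partial\xi>0\quad\text{on }L.\tag{13}$$

Put $x=h-c$. The map $y\mapsto(x,p,j)$ is a local diffeomorphism along $L$ and is injective on $L$. It therefore provides coordinates on a neighborhood of $L$, which we take inside $\{\omega\in U,\ \omega_\perp\ne0\}$. By (10), $X_0$ reads

$$\dot x=p,\qquad\dot p=-m^2x,\qquad\frac{dj}{dt}=0,\qquad\dot\alpha=\xi(x,p,j),\tag{14}$$

where $m$ and $c$ are functions of $j$.

### C. Opposite Rates at the Turning Points

**Lemma 5.** *There is a smooth map $\Gamma:Y\to\mathbb R^2$, compactly supported in $\{\omega\in\operatorname{int}K,\ \omega_\perp\ne0\}$, such that $\Theta(y)=(h,p,\xi+F\Gamma)$ is a diffeomorphism of $Y$ and $\xi+F\Gamma=\pm(k+j)$ near $y_\pm$.*

Here $F\Gamma$ is the derivative of $\Gamma$ along $F$. The proof is given in the Appendix.

The map

$$D(\alpha,y)=(\alpha+\Gamma(y),\Theta(y))$$

extends by the identity to a diffeomorphism of $M$. It fixes $C$ and is compactly supported in $\mathrm{SO}(3)\times\operatorname{int}K$. The field $X_1=D_*X_0$ is second-order, because along $X_0$ the derivative of $\alpha+\Gamma$ is $\xi+F\Gamma$, while $h$ and $p$ are unchanged.

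Transport the coordinates $(x,p,j)$ by $\Theta$ to a neighborhood of $\Theta(L)$. We still have $h=x+c$, and $X_1$ has the form (14), now with

$$\xi(x,p,j)=\pm(k+j)\quad\text{near }(\pm x_0,0,0).\tag{15}$$

## VIII. Flow Close to the Turning Points

### A. Stalling the Nutation

Write $x=A\cos\sigma$ and $p=-mA\sin\sigma$. Under $X_1$, the amplitude $A$ is constant and $\dot\sigma=m$.

Choose $\delta,\sigma_0>0$ so small that the set $\{|A-x_0|\le\delta,\ |j|\le\delta\}$ lies in the coordinate domain, and that (15) holds on its two sectors

$$\Sigma_+=\{|\sigma|\le\sigma_0\},\qquad\Sigma_-=\{|\sigma-\pi|\le\sigma_0\}.$$

The *plug* is the compact flow box

$$\mathcal P=\mathbb T^2\times\{|A-x_0|\le\delta,\ |j|\le\delta,\ -\sigma_0\le\sigma\le\pi+\sigma_0\}.$$

It lies in $\mathrm{SO}(3)\times\operatorname{int}K$ and is disjoint from $C$. Solutions enter at $\sigma=-\sigma_0$ and exit at $\sigma=\pi+\sigma_0$.

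Take a smooth function $\bar\chi:\mathbb R^4\to[0,1]$ that equals $1$ only at $(x_0^2,0,0)$. Make its support so small that $\chi=\bar\chi(x^2,p^2,j)$ is supported in the interior of $\Sigma_+\cup\Sigma_-$. For $\lambda\in[0,1]$, replace the second equation of (14) by

$$\dot p=-m^2x\,(1-\lambda\chi).\tag{16}$$

The field remains second-order, since $\dot h=p$ and $\dot\alpha=\xi$ still hold. For $\lambda=1$, the tori

$$\mathcal T_\pm=\mathbb T^2\times\{(x,p,j)=(\pm x_0,0,0)\}$$

are invariant and carry the irrational flows $\dot\alpha=\pm k$.

**Lemma 6.** *The system modified by (16) has the following properties.*

*(a) A solution that enters and exits $\mathcal P$ has the same exit point as the solution of $X_1$ with the same entry point.*

*(b) For $\lambda<1$, every solution in $\mathcal P$ exits.*

*(c) For $\lambda=1$, every solution that remains in $\mathcal P$ converges to $\mathcal T_+$ or $\mathcal T_-$. All such solutions lie in a set $W$ that is a finite union of submanifolds of dimension at most three.*

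*(d) For $\lambda=1$, there is $A_*$ with $|A_*-x_0|<\delta$ such that the solutions entering with $(A,j)=(A_*,0)$ remain in $\mathcal P$ and converge to $\mathcal T_+$.*

*Proof.* Fix $j$ and consider the scalar equation

$$\frac{ds_2}{ds_1}=-m^2\big(1-\lambda\bar\chi(s_1,s_2,j)\big).$$

Its solutions decrease strictly to $-\infty$. Let $E(s_1,s_2)$ be the value at $s_1=0$ of the solution through $(s_1,s_2)$. Then $E(x^2,p^2)$ is a first integral of the modified system. Its positive level sets are nested closed curves $p=\pm\sqrt{s_2(x^2)}$, symmetric in both axes.

Outside the interiors of the two sectors, $E=m^2A^2$. In particular, this holds on the entry and exit faces. The field is tangent to the remaining faces of $\mathcal P$, and

$$\dot\sigma=m(1-\lambda\chi\cos^2\sigma).$$

This is positive except on $\mathcal T_\pm$ when $\lambda=1$, which proves (b) and the convergence in (c).

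The two rest points $(\pm x_0,0)$ lie on a single level curve, given by $j=0$ and $E=m_0^2A_*^2$. This curve lies strictly between the boundary ellipses. Let $W$ be its product with $\mathbb T^2$. A solution entering on this curve follows the arc $p>0$, along which $x$ increases to $x_0$. This proves (c) and (d).

For (a), conservation of $E$ and $j$ gives the correct exit values of $A$ and $j$. By the symmetry $(x,p)\mapsto(-x,-p)$, the solution spends equal times in $\Sigma_+$ and $\Sigma_-$. By (15), the two resulting increments of $\alpha$ cancel. This holds for every $\lambda$, including $\lambda=0$. Between the sectors, the increment of $\alpha$ does not depend on $\lambda$. The exit value of $\alpha$ is therefore unchanged. ∎

### B. The Closed Loop

*Proof of Theorem 2(ii) and (iii).* Let $\gamma$ be the orbit of $X_1$ through an entry point with $(A,j)=(A_*,0)$. Then $D^{-1}\gamma$ is an orbit of $X_0$ in $M_U$ other than $C$. Apply Lemma 3 to it, and put $V_1=V\circ D^{-1}$. This is a first integral of $X_1$ with critical orbits $C$ and $\gamma$.

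Choose a smooth $\mu\ge0$ whose zero set is exactly $\mathcal P$, and which equals $1$ outside a compact subset of $\mathrm{SO}(3)\times\operatorname{int}K$. No orbit of $X_1$ stays in $\mathcal P$. Lemma 4 therefore applies to

$$X_2=X_1-\mu\sum_i(\partial_iV_1)\,\partial_i .$$

On $\mathcal P$ we have $X_2=X_1$. Making the change (16) there produces a smooth second-order field $X^\lambda$.

Its feedback equals (9) outside a compact subset of $\mathrm{SO}(3)\times\operatorname{int}K$. Hence $X^\lambda$ is complete, its forward solutions are bounded, and $\mathrm{SO}(3)\times K$ is forward invariant. It agrees with $X_2$ near $C$, so $C$ is exponentially stable.

Consider a solution of $X^\lambda$ that does not eventually remain in $\mathcal P$. By Lemma 6(a), from any time at which it is outside $\mathcal P$, it traces the same successive arcs outside $\mathcal P$ as a solution of $X_2$. For $\lambda=1$ there are thus three cases.

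1. The solution eventually remains in $\mathcal P$. It then lies in $W$, and its limit set is $\mathcal T_+$ or $\mathcal T_-$, since these tori are minimal.
2. The corresponding solution of $X_2$ converges to $C$. It eventually avoids $\mathcal P$, so the given solution also converges to $C$.
3. The corresponding solution of $X_2$ lies on the stable manifold $W^s(\gamma)$ of $X_2$. The limit set of the given solution then contains $\gamma\setminus\mathcal P$. Being closed and invariant, it contains $\mathcal T_+$ by Lemma 6(d).

Every limit set therefore contains $C$, $\mathcal T_+$ or $\mathcal T_-$, so these are the only compact minimal sets. An equilibrium or periodic orbit is minimal, and hence no companion exists.

A solution that does not converge to $C$ lies in $W\cup W^s(\gamma)$ at some rational time. The complement of the basin is thus contained in countably many submanifolds of dimension at most four. It has measure zero, and it is closed because the basin is open. This proves (iii).

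For $\lambda<1$, every passage through $\mathcal P$ is completed. The field then has exactly one companion, which coincides with $\gamma$ outside $\mathcal P$. On a section outside $\mathcal P$ its Poincaré map is that of $X_2$, so it is hyperbolic. All solutions off its stable manifold converge to $C$. By Lemma 6(d) and continuous dependence on $\lambda$, its period tends to infinity as $\lambda\to1$. This proves (ii). ∎

## IX. Conclusions

For a fully actuated body with a constant PDAV command and a convex axisymmetric envelope of positive spin, the angle of the envelope decides whether an undesired periodic motion is necessary. Up to and including 30°, every admissible feedback has one that closes within two revolutions. Beyond 30°, a smooth almost globally stabilizing feedback can make its period arbitrarily long, or can remove it.

The construction is an existence result. It assumes an exact model, imposes no prescribed torque limit, and leaves an aperiodic exceptional set of measure zero. It also uses the velocity variables, so it does not determine the optimal angle in Seifert's theorem for three-dimensional flows.

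## Appendix

*Proof of Lemma 5.* The two signs are treated in disjoint neighborhoods. Fix one, and write $y_0=y_\pm$, $\xi_0=\xi_\pm$, $\ell=\ell_\pm$ and $G=\pm(k+j)$. Then $G(y_0)=\pm k$. Since $\det(-I_2)=1$, (13) gives $\det\partial_\xi G(y_0)>0$ for either sign.

*A flow box.* By (12), $F$ is transverse to $\{p=0\}$ along $\ell$. Thus $\ell$ has a neighborhood $O\subset\{\omega\in\operatorname{int}K,\ \omega_\perp\ne0\}$ with product coordinates $(p,w)$, $|p|<\delta_1$. Here $w$ is the point at which the local orbit crosses $p=0$. In these coordinates $F=f\,\partial_p$ with $f\ne0$.

*An isotopy of the rates.* Choose a smooth path $B_s$, $s\in[0,1]$, of $2\times2$ matrices with positive determinant, from $B_0=I$ to $B_1=\partial_\xi G(y_0)$. Put

$$G_s=(1-s)\xi+sG+\big(B_s-(1-s)I-sB_1\big)(\xi-\xi_0).$$

Then $G_0=\xi$, $G_1=G$ and $\partial_\xi G_s(y_0)=B_s$. The maps $y\mapsto(h,p,G_s(y))$ move $y_0$ along $\ell$, and they form an isotopy of embeddings of a small ball about $y_0$ into $O$.

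The velocity field of this isotopy has only $\xi$-components. Cutting it off and integrating gives a smooth family of diffeomorphisms

$$y\mapsto(h,p,\xi+Z_s(y))$$

of $Y$. We have $Z_0=0$ and $\xi+Z_1=G$ near $y_0$, and all $Z_s$ are supported in one compact subset of $O$. By compactness, the matrices $(I+\partial_\xi Z_s)^{-1}$ are uniformly bounded.

*Cancellation of the accumulated angle.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Let $\chi_1$ be smooth, compactly supported in $(0,\delta_1)$, with integral $1$. For small $\varepsilon>0$, define

$$\zeta(y)=Z_{\chi_0(p/\varepsilon)}(y),\qquad \Delta(w)=\int_{-\delta_1}^{\delta_1}\frac{\zeta}{f}\,dp,\qquad \Gamma(p,w)=\int_{-\delta_1}^{p}\Big(\frac\zeta f-\chi_1\Delta\Big)dp'.$$

The last integrand has total integral zero for each $w$. Hence $\Gamma$ is compactly supported in $O$, and

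$$F\Gamma=\zeta-f\chi_1\Delta.$$

Near $y_0$ this gives $\xi+F\Gamma=G$.

The integrand defining $\Delta$ is supported in $|p|\le\varepsilon$. It and its $w$-derivatives are bounded independently of $\varepsilon$, because differentiation in $w$ does not act on $\chi_0(p/\varepsilon)$. Thus $\|\Delta\|_{C^1}=O(\varepsilon)$. Since $\partial_\xi$ also holds $p$ fixed,

$$\partial_\xi(\xi+F\Gamma)=I+\partial_\xi Z_s\big|_{s=\chi_0(p/\varepsilon)}+O(\varepsilon).$$

This matrix is invertible for small $\varepsilon$.

For each $(h,p)$, the map $\xi\mapsto\xi+F\Gamma$ is therefore a local diffeomorphism of $\mathbb R^2$ that equals the identity outside a compact set. It is proper, hence a covering, hence a diffeomorphism. It follows that $\Theta$ is a diffeomorphism of $Y$. ∎
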